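# How Well Can Higher-Order Factors Price a Large Cross-Section? Minimax Rates for Smooth Stochastic Discount Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown $\beta$-smooth function of $K$ bounded factors prices $N$ excess returns, and $T$ i.i.d. periods are observed. We find the smallest pricing error that an estimated stochastic discount factor can guarantee, without any identification or factor strength condition. The factors have a bounded density. The returns satisfy moment conditions and are scaled so that their second-moment matrix is at most the identity. When the payoffs are also well conditioned, our loss is equivalent to the squared Hansen-Jagannathan distance. For $\beta>K/4$, $\beta\ne K/2$, the minimax rate is
$$\min\Big\{1,\ \frac NT,\ \frac{\sqrt N}{T}+\Big(\frac{N+T}{T^2}\Big)^{2\beta/(2\beta+K)}\Big\}.$$
For estimators that must stay in the smoothness class, it is this expression plus $T^{-2\beta/K}$, for every $\beta\neq K/2$. The error can therefore be driven to zero if and only if $N=o(T^2)$. For $\beta>K/2$ and $N\le T^2$, a split-sample Fama-MacBeth regression on higher-order terms attains the rate in closed form.

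## 1 Introduction

Borri, Chetverikov, Liu and Tsyvinski (2025; henceforth BCLT) report that a few powers and interactions of six standard factors account for much of the factor zoo. The hypothesis behind this finding is that the stochastic discount factor (SDF) is a smooth nonlinear function of a few factors. In this paper, we take the hypothesis as given and ask how well any method can then price a cross-section that is large relative to the length of the sample.

The theory in BCLT does not answer this question. It assumes that the cross-section strongly identifies every small set of candidate terms. With bounded variances, this is possible only for a bounded number of candidates (Section 3.3). As more higher-order terms are considered, some must be weak or nearly redundant. We therefore leave the exposures of the assets unrestricted and judge an estimated SDF by its population pricing errors.

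Our main result is the minimax rate of the squared pricing error for i.i.d. data, bounded factors and suitably scaled returns (Assumptions 1–4). It has three regimes.

| Number of assets | $\beta>K/2$ | $K/4<\beta<K/2$ |
|---|---|---|
| Small: $N\le T^{K/(2\beta+K)}$ | $N/T$ | $N/T$ |
| Intermediate | $T^{-2\beta/(2\beta+K)}$, up to $N=T^{2K/(2\beta+K)}$ | $T^{-2\beta/(2\beta+K)}$, up to $N=T$ |
| Large: up to $N=T^2$ | $\sqrt N/T$ | $(N/T^2)^{2\beta/(2\beta+K)}$ |

Over the intermediate range, adding test assets does not worsen the rate. In the last regime with $\beta>K/2$, nonlinearity has no cost in the rate: $\sqrt N/T$ is already the lower bound for a model with one known factor and one unknown loading. The ordinary two-pass regression can have an error of order $N/T$ even in that one-factor model (Section 3.2). In the data of BCLT, $N/T\approx0.87$ and $\sqrt N/T\approx0.04$, although our constants are unspecified and this comparison is only indicative.

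A second finding concerns rougher SDFs. If $K/4<\beta<K/2$ and $N$ is small, every estimator that stays in the smoothness class is suboptimal by a power of $T$. The optimal rate is reached by an estimator that leaves the class. The threshold $K/4$ is sharp for bounded $N$.

The paper contributes to the literature on nonlinear SDFs, including Bansal and Viswanathan (1993), Dittmar (2002) and BCLT, by providing a benchmark against which all estimators can be measured. Our lower bounds apply to forward selection, to the Lasso-based method of Feng, Giglio and Xiu (2020), and to neural networks.

Methodologically, pricing is an instrumental variables problem in which returns are the instruments. Sample splitting is due to Angrist and Krueger (1995), and was used in two-pass regressions by Jegadeesh et al. (2019) and Anatolyev and Mikusheva (2022). The role of $\sqrt N$ for a single coefficient is known from Chao and Swanson (2005) and Mikusheva and Sun (2022).

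The closest nonparametric work gives upper bounds. The bound of Dikkala et al. (2020) involves the complexity of the instrument space, which here contributes $N/T$. Bibaut, Kallus and Lal (2024) introduced the split criterion (3) below for discrete instruments, and van der Laan, Kallus and Bibaut (2025) developed inference based on it. The bound in the former paper is a product of critical radii at sample sizes $T$ and $T/N$. For a smoothness class with $\beta>K/2$, this product is $(N/T^2)^{\beta/(2\beta+K)}$, which exceeds our rate by a power of $T$ when $N=T^\nu$ with $0<\nu<2$. The minimax theory of Chen and Reiss (2011) fixes the degree of ill-posedness and measures error in the function itself. We know of no earlier matching bounds for the pricing error as a function of $N$, $T$ and $\beta$.

Section 2 presents the model, the estimators and the theorems, including the cases that remain open. Section 3 treats pervasive factors and returns to the ordinary two-pass regression. The proofs of the theorems are in the Appendices.

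## 2 Methodology

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|\cdot\|_\infty$ for the supremum norm. Constants $c$, $C$ and those implicit in $\lesssim$ and $\asymp$ do not depend on $N$, $T$ or the law of the data. They may depend on $K$, $\beta$ and on the constants $\beta_0$, $L$ introduced below. We set
$$\alpha=\beta/K,\qquad \tau=(N+T)/T^2.$$

### 2.1 Model

We observe i.i.d. pairs $(r_t,f_t)$, $t=1,\dots,T$, with $T\ge2$. Here $r_t\in\mathbb R^N$ are excess returns and $f_t\in[-1,1]^K$ are factors. The payoffs $x_t=(1,r_t^\top)^\top$ have prices $e=(1,0,\dots,0)^\top$. Let $(r,f)$ be a generic draw, $x$ its payoff vector, and $\Sigma=\mathrm E[xx^\top]$. The squared pricing error of a square-integrable candidate SDF $m(f)$ is
$$\delta^2(m)=\big|\mathrm E[x\,m(f)]-e\big|^2=(\mathrm E[m(f)]-1)^2+\big|\mathrm E[r\,m(f)]\big|^2. \tag{1}$$
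For an estimator $\widehat m$, the expectation in (1) is over a new draw. The squared distance of Hansen and Jagannathan (1997), denoted $\delta_{HJ}^2(m)$, is the same quadratic form with weighting matrix $\Sigma^{-1}$.

Let $\|g\|_{C^\beta}$ be the maximum of the supremum norms of the partial derivatives of $g$ of orders $0,\dots,\lceil\beta\rceil-1$ and of the Hölder constants of the highest ones, with exponent $\beta-\lceil\beta\rceil+1$. The smoothness class is
$$\mathcal M_\beta=\{m:\|m-1\|_{C^\beta}\le1\}.$$
Its members take values in $[0,2]$.

### 2.2 Estimation

Let $h(f)\in\mathbb R^d$ be a vector of candidate terms, and put $\mathcal K(f,f')=h(f)^\top h(f')$. Let $I_1,I_2$ be disjoint sets of $n=\lfloor T/2\rfloor$ periods each.

**Algorithm 1 (Split-Sample Ridge Fama-MacBeth Regression).**

1. For $i=1,2$, compute $\widehat C_i=n^{-1}\sum_{t\in I_i}x_th(f_t)^\top$.
2. For a penalty $\lambda>0$, compute $\widehat\psi=(\widehat C_2^\top\widehat C_1+\lambda I)^{-1}\widehat C_2^\top e$.
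3. Set $\widehat m=\widehat\psi^\top h$, or $\widehat m=1$ if the matrix in Step 2 is singular.

Step 2 is a cross-sectional regression in which the exposures from one half of the sample instrument those from the other half. Our leading choice of $h$ is the weighted Chebyshev basis
$$h_k(f)=(1+\|k\|_\infty)^{-\beta_0}\prod_{i=1}^K\cos(k_i\arccos f_i),\qquad k\in\{0,\dots,J\}^K, \tag{2}$$
where $\beta_0>0$ and $J$ is a power of two. These $d=(J+1)^K$ terms span all powers and interactions of degree at most $J$ in each factor. The weights shrink higher orders more heavily.

We also use two estimators that search over a finite set of candidate SDFs. The *split estimator* minimizes
$$Q(m)=\Big(\frac1n\sum_{t\in I_1}x_tm(f_t)-e\Big)^\top\Big(\frac1n\sum_{t\in I_2}x_tm(f_t)-e\Big). \tag{3}$$
The *plug-in estimator* minimizes $|T^{-1}\sum_tx_tm(f_t)-e|$.

### 2.3 Minimax Theory

Fix a constant $L$ that is sufficiently large given $K$ and $\beta$.

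**Assumption 1 (Scaling).** $\mathrm E[rr^\top]\preceq I$.

This amounts to choosing a weighting matrix in advance and repackaging the returns accordingly. It gives $\Sigma\preceq2I$, and hence
$$|\mathrm E[x\,g(f)]|^2\le2\,\mathrm E[g(f)^2]\quad\text{for all }g. \tag{4}$$
It also gives $\delta_{HJ}^2\ge\delta^2/2$, so our lower bounds hold for the Hansen-Jagannathan distance. The upper bounds hold for it when the eigenvalues of $\Sigma$ are bounded away from zero, as they are in all our lower-bound constructions. For $N$ small relative to $T$, such a scaling can be estimated from a separate part of the sample. For $N>T$ it is a real restriction, which Section 3.1 relaxes.

**Assumption 2 (Sample Second Moments).** $\mathrm E\|\sum_{t=1}^Tx_tx_t^\top\|\le L(N+T)$.

**Assumption 3 (Density and Fourth Moments).** The density of $f$ is at most $L$. Also, $\mathrm E[|x|^4\mid f]\le LN^2$ and $\mathrm E[|x|^2xx^\top]\preceq LN\cdot I$.

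Assumption 2 holds for sub-Gaussian return vectors. Given Assumption 1, the moment conditions in Assumption 3 hold, for example, if $|x|^2\lesssim N$.

**Assumption 4 (Smooth SDF).** $\delta(m^*)=0$ for some $m^*\in\mathcal M_\beta$.

The function $m^*$ need not be unique, and no lower bound is placed on any exposure.

Let $\mathcal R$ be the infimum of the numbers $\varrho$ for which some estimator has $\mathrm P(\delta^2(\widehat m)>\varrho)\le0.01$ under every law satisfying Assumptions 1–4. Let $\mathcal R_{\rm in}$ be the same quantity for estimators with values in $\mathcal M_\beta$. Define
$$\Phi=\min\Big\{1,\ \frac NT,\ \frac{\sqrt N}T+\tau^{2\alpha/(2\alpha+1)}\Big\}.$$

**Theorem 1 (Minimax Pricing Error).** *Let $\alpha\neq1/2$. For all $N\ge1$ and $T\ge2$:*

*(i) $\mathcal R_{\rm in}\asymp\Phi+T^{-2\alpha}$.*

*(ii) If $\alpha>1/4$ or $N\ge T^{1-2\alpha}$, then $\mathcal R\asymp\Phi$.*

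*(iii) If $\alpha<1/4$, then $\Phi+T^{-4\alpha}\lesssim\mathcal R\lesssim(N/T)^{4\alpha}$. In particular, $\mathcal R\asymp T^{-4\alpha}$ for bounded $N$.*

**Remark 1 (Leaving the Model).** Take $K=6$, $\beta=2$ and a fixed number of assets. Then $\mathcal R\asymp T^{-1}$, whereas $\mathcal R_{\rm in}\asymp T^{-2/3}$. The threshold $K/4$ is familiar from the estimation of quadratic functionals (Bickel and Ritov, 1988; Robins et al., 2009). It appears here because Algorithm 1 implicitly estimates inner products between the conditional means $\mathrm E[r_i\mid f]$.

**Remark 2 (Open Cases).** At $\alpha=1/2$ the lower bounds remain valid, and the upper bounds lose at most a factor $\log^2T$. For $\alpha\le1/4$ and $N<T^{1-2\alpha}$, we do not determine $\mathcal R$, except when $\alpha<1/4$ and $N$ is bounded. We do not treat serial dependence.

The upper bounds follow from two inequalities that do not require the model to be correctly specified. Let $S_d$ be the sum of the $d+1$ largest eigenvalues of $\Sigma$, or its trace if there are fewer.

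**Theorem 2 (Oracle Inequality for Algorithm 1).** *Let $\gamma\ge1$ and $\kappa>0$, and suppose that one of the following holds.*

*(i) $\sup_f\mathcal K(f,f)\le\kappa$ and $\lambda\ge\gamma\kappa(\|\Sigma\|_F+S_d)/T$.*

*(ii) Assumptions 1 and 3 hold, $\sup_{f'}\mathrm E[\mathcal K(f,f')^2]\le\kappa^2$, and $\lambda\ge\gamma\kappa N/T$.*

*Then, with probability at least $1-C/\gamma$,*
$$\delta^2(\widehat m)\le22\min_{\psi\in\mathbb R^d}\big\{\delta^2(\psi^\top h)+\lambda|\psi|^2\big\}.$$

**Remark 3 (Optimality of Algorithm 1).** Let $\alpha>1/2$ and $N\le T^2$, and use (2) with $K/2<\beta_0<\beta$. Under Assumption 1, we can take $\lambda\asymp(\sqrt N+\min\{N,d\})/T$ in part (i). By Lemma 3 below, the error is then of order at most
$$d^{-2\alpha}+\frac{\sqrt N+\min\{N,d\}}T.$$
Choose $d\asymp T^{1/(2\alpha+1)}$ if $N\ge T^{1/(2\alpha+1)}$, and $d\asymp T$ otherwise. The bound becomes $\Phi$. Only Assumptions 1 and 4 are used, so second moments of returns suffice.

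Next, let $\mathcal M$ be any class of measurable functions with values in $[0,2]$. For $l=0,\dots,k$, let $\mathcal M^{(l)}\subset\mathcal M$ have at most $2^{2^l}$ elements and approximate every member of $\mathcal M$ within $\epsilon_l\le2$ in the supremum norm. Put
$$v_k=1+\sum_{l<k}\epsilon_l,\qquad w_k=1+\sum_{l<k}2^{l/2}\epsilon_l.$$

**Theorem 3 (General Classes of SDFs).** *Under Assumptions 1 and 2, the split and plug-in estimators over $\mathcal M^{(k)}$ satisfy*
$$\mathrm E\,\delta^2(\widehat m_{\rm split})\lesssim\inf_{\mathcal M}\delta^2+\epsilon_k^2+w_k\frac{\sqrt N}T+2^k\tau, \tag{5}$$
$$\mathrm E\,\delta^2(\widehat m_{\rm plug})\lesssim\inf_{\mathcal M}\delta^2+\epsilon_k^2+v_k^2\frac NT+w_k^2\tau. \tag{6}$$

**Remark 4 (Sparse Higher-Order Models).** Let $\mathcal M$ consist of the $[0,2]$-valued combinations of at most $s$ out of $p$ terms, as in BCLT. A volume argument bounds the logarithm of its covering number by $s\log(3p/s)+s\log(C/\epsilon)$. Taking $2^k\asymp s\log(pT)$ in (5) gives the estimation term $\sqrt{Ns\log(3p/s)}/T+\tau s\log(pT)$, with no eigenvalue condition on the exposures. This estimator requires an exhaustive search.

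## 3 Additional Results

### 3.1 Pervasive Factors and More Assets than Periods

Raw returns share pervasive factors, so they cannot be scaled to be well conditioned without knowing their betas. For $\alpha>1/2$, estimated betas are enough.

**Proposition 1.** *Let $\alpha>1/2$ and $T\le N\le T^2$. The test assets are a fixed number $q$ of traded factors $g$ and $N$ excess returns $r=bg+u$, with $b$ unrestricted. Suppose that some $m^*\in\mathcal M_\beta$ prices them, and that the second-moment matrix of $y=(1,g^\top,u^\top)^\top$ has eigenvalues in $[1/L,L]$. Let $\widehat b$ be independent of the sample, with $\|\widehat b-b\|^2\le L\omega$, where $\omega=N/T$. Apply Algorithm 1 to*
$$x=\big(1,\ \sqrt\omega\,g^\top,\ (r-\widehat bg)^\top\big)^\top,$$
*using (2) with $K/2<\beta_0<\beta$, $d\asymp\sqrt N$ and $\lambda=C\gamma\sqrt N/T$, where $C$ is large enough. Then $\delta_{HJ}^2(\widehat m)\lesssim\gamma\sqrt N/T$ with probability at least $1-C/\gamma$. Constants may depend on $q$.*

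*Proof.* Condition on $\widehat b$ and write $x=Dy$. Then $De=e$ and $\|D^{-1}\|\lesssim1$, so $\delta_{HJ}^2\lesssim\delta^2$. The matrix $D-I$ has rank at most $q$ and norm $O(\sqrt\omega)$. Hence all but $q$ eigenvalues of $\Sigma$ are $O(1)$, and the others are $O(\omega)$. Since $\omega\le\sqrt N$, we get $\|\Sigma\|_F+S_d\lesssim\sqrt N$. The polynomial of Lemma 3 has $|\psi|\lesssim1$ and $\delta^2\lesssim\omega d^{-2\alpha}\lesssim\sqrt N/T$. Apply Theorem 2(i). ∎

The accuracy required of $\widehat b$ is the usual one for least squares on a separate sample of length proportional to $T$.

### 3.2 The Ordinary Two-Pass Regression

The following calculation is the classical errors-in-variables effect. Let $\varphi(f)$ be bounded, with mean zero and variance one, and let
$$r_t=\rho u\,(\varphi(f_t)+\theta)+\eta_t/2,\qquad |u|=1,\quad\rho^2=N/(4T),$$
where $\eta_t\sim N(0,I)$ is independent of $f_t$, $\theta\ne0$ is small and fixed, and $N\le T$. The SDF is $1-\theta\varphi$.

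Given the factors, the vector of sample covariances with $\varphi$ is $\widehat C=s^2\rho u+s\zeta_1/(2\sqrt T)$. The vector of mean returns is $\bar r=(\theta+\bar\varphi)\rho u+\zeta_2/(2\sqrt T)$. Here $\bar\varphi$ and $s^2$ are the sample mean and variance of $\varphi$, and $\zeta_1,\zeta_2$ are independent standard normal vectors. As $N\to\infty$,
$$|\widehat C|^2=(2+o_P(1))\rho^2,\qquad\widehat C^\top\bar r=(\theta+o_P(1))\rho^2.$$
The second-pass slope therefore tends to $\theta/2$, and $\delta^2=(\theta^2/16+o_P(1))N/T$. When $N\asymp T$ the error does not vanish, although the correct factor was selected. For smooth $\varphi$, Algorithm 1 has error of order at most $T^{-1/2}$.

### 3.3 Strong Identification and the Number of Candidates

**Proposition 2.** *Let $z_1,\dots,z_p$ be factors with variances at most one, and let $N^{-1}\sum_i\mathrm{Var}(r_i)\le\sigma^2$. Let $C_j=\mathrm{Cov}(r,z_j)$. Suppose that every pair of the vectors $C_j/\sqrt N$ has a Gram matrix with eigenvalues at least $k>0$. Then $\log p\le C\sigma^2/k$.*

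*Proof.* For $\zeta\sim N(0,I_N)$, let $Z_j=\zeta^\top C_j/\sqrt N$. By Cauchy-Schwarz, $\max_jZ_j\le(\zeta^\top\mathrm{Var}(r)\zeta/N)^{1/2}$, so $\mathrm E\max_jZ_j\le\sigma$. Also $\mathrm E(Z_j-Z_l)^2\ge2k$ for $j\ne l$. Sudakov's inequality gives $\mathrm E\max_jZ_j\ge c\sqrt{k\log p}$. ∎

Thus, when factor variances are bounded, Assumptions 4 and 6 of BCLT force the number of candidates to stay bounded.

## Appendix A. Proof of Theorem 2

Let $\mathbf C=\mathrm E[xh(f)^\top]$ and $E_i=\widehat C_i-\mathbf C$, so that $\delta(\psi^\top h)=|\mathbf C\psi-e|$. Let $(\tilde x,\tilde f)$ be an independent copy of $(x,f)$. The two halves of the sample are independent, and centering does not increase second moments. Hence
$$\mathrm E\|E_2^\top E_1\|_F^2\le\frac{\mathrm E[(x^\top\tilde x)^2|h(f)|^2|h(\tilde f)|^2]}{n^2},\qquad\mathrm E\|E_1E_2^\top\|_F^2\le\frac{\mathrm E[|x|^2|\tilde x|^2\mathcal K(f,\tilde f)^2]}{n^2}. \tag{7}$$

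**Lemma 1.** *In case (ii), let $\Lambda=\mathbf C\mathbf C^\top+\lambda I$ and $V=\mathbf C^\top\Lambda^{-1/2}$. Then $\mathrm E\|E_iV\|^4\lesssim\kappa^2N^2/T^2$.*

*Proof.* We have $\|V\|\le1$ and $\|VV^\top\|_F\le\sqrt{N+1}$. For any function $g$ of $(x,f)$, the inequality $g\tilde g\le(g^2+\tilde g^2)/2$ gives
$$\|\mathrm E[g\,hh^\top]\|_F^2=\mathrm E[g\tilde g\,\mathcal K(f,\tilde f)^2]\le\kappa^2\,\mathrm E[g^2]. \tag{8}$$
Let $v=V^\top h(f)$ and $Y=s\,xv^\top$, where $s$ is an independent random sign. Let $S$ be a sum of $n$ independent copies of $Y$. By symmetrization, $\mathrm E\|E_iV\|^4\le16n^{-4}\mathrm E\|S\|^4$. Expand $\mathrm E\,\mathrm{tr}(SS^\top SS^\top)$ and bound the crossing term by $\mathrm{tr}(A^2)\le\|A\|_F^2$. This gives
$$\mathrm E\|S\|^4\le n\,\mathrm E[|x|^4|v|^4]+n^2\big\|\mathrm E[|v|^2xx^\top]\big\|_F^2+2n^2\big\|\mathrm E[|x|^2vv^\top]\big\|_F^2.$$
We show that each term is $O(n^2\kappa^2N^2)$.

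For the third term, apply (8) with $g=|x|^2$ and use $\|V\|\le1$.

For the second term, let $M$ be symmetric with $\|M\|_F=1$. By Assumption 3, $\mathrm E[(x^\top Mx)^2]\le\mathrm E[|x|^2|Mx|^2]\le LN$. So (8) yields
$$\mathrm E[|v|^2x^\top Mx]=\mathrm{tr}\big(VV^\top\mathrm E[(x^\top Mx)hh^\top]\big)\lesssim\kappa N.$$

For the first term, $\mathbf Ch(f')=\mathrm E[x\,\mathcal K(f,f')]$ for fixed $f'$. So (4) gives $|v|^2\le2\kappa^2/\lambda\le2\kappa T/N$. By (8) with $g=1$, $\mathrm E|v|^2\le\kappa\sqrt{N+1}$. Thus $\mathrm E|v|^4\lesssim\kappa^2T$, and $\mathrm E[|x|^4|v|^4]\lesssim\kappa^2N^2T$ by Assumption 3. ∎

*Proof of Theorem 2.* **Case (i).** Let $P$ be the orthogonal projection on the span of $e$ and the columns of $\mathbf C$. Its rank is at most $d+1$, so $\mathrm E\|PE_i\|_F^2\le\kappa S_d/n$. The first bound in (7) is at most $\kappa^2\|\Sigma\|_F^2/n^2$. By Markov's inequality, with probability at least $1-C/\gamma$,
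$$\|PE_1\|,\ \|PE_2\|\le\sqrt\lambda/4,\qquad\|E_2^\top E_1\|\le\lambda/4.$$
Put $|\Delta|_*^2=|\mathbf C\Delta|^2+\lambda|\Delta|^2$. On this event, for every $\Delta$,
$$\Delta^\top(\widehat C_2^\top\widehat C_1+\lambda I)\Delta\ge|\Delta|_*^2-\tfrac12\sqrt\lambda\,|\mathbf C\Delta||\Delta|-\tfrac14\lambda|\Delta|^2\ge\tfrac12|\Delta|_*^2.$$
In particular, the matrix is invertible. Fix $\psi$, and let $a=\mathbf C\psi-e$ and $\Delta=\widehat\psi-\psi$. Then
$$(\widehat C_2^\top\widehat C_1+\lambda I)\Delta=-(\mathbf C+E_2)^\top(a+E_1\psi)-\lambda\psi.$$
Multiply by $\Delta^\top$. Since $Pa=a$ and $P\mathbf C=\mathbf C$,
$$\tfrac12|\Delta|_*^2\le|\Delta|_*\big(\tfrac54|a|+\tfrac32\sqrt\lambda|\psi|\big).$$
Hence $\delta(\widehat m)\le|a|+|\Delta|_*\le\frac72|a|+3\sqrt\lambda|\psi|$. The claim follows by Cauchy-Schwarz.

**Case (ii).** The second bound in (7) is $O(\kappa^2N^2/T^2)$. Together with Lemma 1, this shows that, with probability at least $1-C/\gamma$,
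$$\|E_1V\|,\ \|E_2V\|\le\sqrt\lambda/8,\qquad\|E_1E_2^\top\|\le\lambda/4.$$
On this event, $\Lambda^{-1/2}(\widehat C_1\widehat C_2^\top+\lambda I)\Lambda^{-1/2}$ is within $1/2$ of the identity in spectral norm. So $\widehat w=(\widehat C_1\widehat C_2^\top+\lambda I)^{-1}e$ exists and satisfies $|\Lambda^{1/2}\widehat w|\le2|\Lambda^{-1/2}e|$. The matrix in Algorithm 1 is then invertible too, and $\widehat\psi=\widehat C_2^\top\widehat w$. Therefore
$$\mathbf C\widehat\psi-e=-\lambda\widehat w-E_1\mathbf C^\top\widehat w-E_1E_2^\top\widehat w,$$
which has norm at most $\frac{11}8\sqrt\lambda\,|\Lambda^{1/2}\widehat w|\le\frac{11}4\sqrt\lambda\,|\Lambda^{-1/2}e|$. Finally, $\lambda e^\top\Lambda^{-1}e=\min_\psi\{|\mathbf C\psi-e|^2+\lambda|\psi|^2\}$. ∎

## Appendix B. Proof of Theorem 3

We use the Hanson-Wright inequality (Rudelson and Vershynin, 2013) in moment form. For a vector $s$ of independent random signs, any square matrix $H$, and $q\ge2$,
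$$\|s^\top Hs-\mathrm{tr}H\|_{L^q}\lesssim\sqrt q\,\|H\|_F+q\|H\|. \tag{9}$$

**Lemma 2 (Chaining).** *Let $Z_m$, $m\in\mathcal M$, be random vectors, and let $A(q)=a_0+a_1\sqrt q+a_2q$ with $a_i\ge0$. Suppose that $\|Z_m\|_{L^q}\lesssim A(q)$ and $\|Z_m-Z_{m'}\|_{L^q}\lesssim\|m-m'\|_\infty A(q)$ for all $q\ge2$. Then*
$$\Big\|\max_{m\in\mathcal M^{(k)}}|Z_m|\Big\|_{L^2}\lesssim a_0v_k+a_1w_k+a_22^k.$$

*Proof.* Link each point of $\mathcal M^{(l)}$ to a nearest point of $\mathcal M^{(l-1)}$. Level $l$ has at most $2^{2^l}$ links, each of length at most $\epsilon_{l-1}$. The maximum of $2^q$ variables has $L^q$-norm at most twice their largest $L^q$-norm. Apply this with $q=2^l$ at level $l\ge1$ and with $q=2$ to $\mathcal M^{(0)}$, and sum. ∎

*Proof of Theorem 3.* Let $X$ be the matrix with rows $x_t^\top$. By (4), some $m^\circ\in\mathcal M^{(k)}$ has $\delta(m^\circ)\le\inf_{\mathcal M}\delta+\sqrt2\,\epsilon_k$.

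**Split estimator.** Let $a(m)=\mathrm E[xm(f)]-e$, and let $\xi_i(m)$ be the centered average of $x_tm(f_t)$ over $I_i$. Then $Q=\delta^2+a^\top(\xi_1+\xi_2)+\xi_1^\top\xi_2$. Let $u_m$ be a nonrandom unit vector with $a(m)=\delta(m)u_m$. With maxima over $\mathcal M^{(k)}$, put
$$W=\max_m|u_m^\top(\xi_1(m)+\xi_2(m))|,\qquad U=\max_m|\xi_1(m)^\top\xi_2(m)|.$$
Then $|Q-\delta^2|\le\delta^2/2+W^2/2+U$ on $\mathcal M^{(k)}$, so
$$\delta^2(\widehat m_{\rm split})\le3\delta^2(m^\circ)+2W^2+4U.$$

To bound $W$, symmetrize. Given the data, $\sum_ts_tm(f_t)u_m^\top x_t$ is sub-Gaussian with variance proxy $4\|X\|^2$. There are at most $2^{2^k}$ such sums, so $\mathrm EW^2\lesssim2^k\mathrm E\|X\|^2/T^2\lesssim2^k\tau$.

To bound $U$, symmetrize the two halves in turn. This gives $\mathrm EU\le4n^{-2}\mathrm E\max_m|Z_m|$, where
$$Z_m=\sum_{t\in I_1,\,t'\in I_2}s_ts_{t'}\,m(f_t)\,G_{tt'}\,m(f_{t'}),\qquad G_{tt'}=x_t^\top x_{t'}.$$
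The coefficient matrix of $Z_m$ is $G$ multiplied on each side by a diagonal matrix with entries in $[0,2]$. Replacing $m$ by $m'$ changes it by at most $4\|m-m'\|_\infty\|G\|_F$ in Frobenius norm and by at most $4\|m-m'\|_\infty\|G\|$ in spectral norm. By (9) and Lemma 2, applied conditionally on the data,
$$\mathrm E\max_m|Z_m|\lesssim w_k\mathrm E\|G\|_F+2^k\mathrm E\|G\|.$$
Now $\mathrm E\|G\|_F\le n\|\Sigma\|_F\lesssim n\sqrt N$ and $\|G\|\le\|X\|^2$. This proves (5).

**Plug-in estimator.** Let $\xi(m)$ be the centered full-sample average. Then $\delta(\widehat m_{\rm plug})\le\delta(m^\circ)+2\max_m|\xi(m)|$. Symmetrize, and let $Z_g=\sum_ts_tx_tg(f_t)$. Applying (9) to $|Z_g|^2$ gives, conditionally on the data,
$$\|Z_g\|_{L^q}\lesssim\|g\|_\infty(\|X\|_F+\sqrt q\,\|X\|).$$
Lemma 2 yields
$$\mathrm E\max_m|\xi(m)|^2\lesssim T^{-2}\big(v_k^2\,\mathrm E\|X\|_F^2+w_k^2\,\mathrm E\|X\|^2\big)\lesssim v_k^2N/T+w_k^2\tau.$$
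This proves (6). ∎

## Appendix C. Proof of Theorem 1

We first prove one approximation lemma and two lower-bound lemmas.

**Lemma 3 (Polynomial Approximation).** *Let $h$ be given by (2) with $\beta_0\ne\beta$. For every $m\in\mathcal M_\beta$ there is a $\psi$ with*
$$\|m-\psi^\top h\|_\infty\lesssim J^{-\beta},\qquad|\psi|\lesssim\max\{1,J^{\beta_0-\beta}\}.$$
*Moreover, $\sup_f\mathcal K(f,f)\le\sum_k(1+\|k\|_\infty)^{-2\beta_0}$. If $f$ has a bounded density, then $\sup_{f'}\mathrm E[\mathcal K(f,f')^2]\lesssim\sum_k(1+\|k\|_\infty)^{-4\beta_0}$.*

*Proof.* By the multivariate Jackson theorem (Timan, 1963), there are polynomials $p_l$ of degree at most $2^l$ in each variable with $\|m-p_l\|_\infty\lesssim2^{-l\beta}$. The Chebyshev products are bounded by one and are orthogonal under the product arcsine law, with squared norms in $[2^{-K},1]$. By Parseval's identity, the coefficient vector of $p_l-p_{l-1}$ in the basis $h$ has norm $O(2^{l(\beta_0-\beta)})$. Summing over $2^l\le J$ gives $\psi$. The first kernel bound is immediate. The second follows from Parseval's identity, because the arcsine density is bounded below on the cube. ∎

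In the lower bounds, $f$ is uniform on $[-1,1]^K$. Fix a smooth function $\varphi$ supported inside the cube, with $\mathrm E[\varphi(f)^2]=1$, that is orthogonal to all polynomials of degree at most $\lceil\beta\rceil$. Given $d$, divide the cube into $J^K$ equal cells, where now $J=\lceil d^{1/K}\rceil$. For $d$ of these cells, with centers $z_j$, let $\varphi_j(f)=J^{K/2}\varphi(J(f-z_j))$.

The $\varphi_j$ are orthonormal, have mean zero and disjoint supports, and satisfy $\|\varphi_j\|_\infty\lesssim\sqrt d$. There is a $c_0\in(0,1]$ such that
$$1-\sum_j\theta_j\varphi_j\in\mathcal M_\beta\quad\text{whenever}\quad\max_j|\theta_j|\le\epsilon/\sqrt d\ \text{ and }\ \epsilon\le c_0d^{-\alpha}. \tag{10}$$

**Lemma 4 (Hidden Exposures).** *There is an absolute constant $\rho_0\in(0,1]$ with the following property. Let $d\le\max\{1,N/4\}$, $d\le T^{1/(2\alpha+1)}$, $0<\rho\le\rho_0$ and $\epsilon\le c_0d^{-\alpha}$. If*
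$$\epsilon^2\le2^{-10}\,d\,\max\Big\{\frac1{T\rho^2},\ \frac N{T^2\rho^4}\Big\}, \tag{11}$$
*then $\mathcal R\gtrsim\rho^2\epsilon^2$.*

*Proof.* **The economies.** Let $\boldsymbol\varphi=(\varphi_1,\dots,\varphi_d)^\top$ and $\theta\in\{\pm\epsilon/\sqrt d\}^d$. For an $N\times d$ matrix $B$, let
$$r_t=B(\boldsymbol\varphi(f_t)+\theta)+\eta_t/2,$$
with $\eta_t\sim N(0,I)$ independent of $f_t$. The function $1-\theta^\top\boldsymbol\varphi$ prices all assets, and it lies in $\mathcal M_\beta$ by (10).

Give $B$ independent $N(0,\rho^2/N)$ entries. There are absolute constants $c_1\le1\le C_1$ such that the event $\mathcal E$ that all singular values of $B$ lie in $[c_1\rho,C_1\rho]$ has probability at least $7/8$. For large $N$, this follows from Davidson and Szarek (2001, Theorem II.13). For the finitely many other pairs $(N,d)$, it holds because $B$ has full rank almost surely. Take $\rho_0=1/(2C_1)$.

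On $\mathcal E$, we have $\mathrm E[rr^\top]=B(I+\theta\theta^\top)B^\top+I/4\preceq I$. The conditional mean of $r$ has squared norm $O(d)=O(N)$ and the noise is Gaussian, so Assumption 3 holds.

Let $F$ be the matrix with rows $\boldsymbol\varphi(f_t)^\top$. Then $F^\top F$ is diagonal, with entries at most $Cd$ times the cell counts. The expected maximal count is $O(T/d+\log2d)$, so $\mathrm E\|F\|^2\lesssim T+d\log2d\lesssim T$. The Gaussian noise matrix has expected squared norm $O(N+T)$. Thus Assumption 2 holds.

**The loss.** For an estimator $\widehat m$, let $\bar m=\mathrm E[\widehat m(f)]$ and $\widehat\theta=-\mathrm E[\widehat m(f)\boldsymbol\varphi(f)]$, with expectations over a new draw. Both are functions of the data. On $\mathcal E$, since $c_1\rho|\theta|\le1$,
$$\delta^2(\widehat m)=(\bar m-1)^2+|B(\bar m\theta-\widehat\theta)|^2\ge\tfrac12c_1^2\rho^2|\widehat\theta-\theta|^2. \tag{12}$$

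**The information.** Let $P_\theta$ be the law of the data with $B$ integrated out. Let $\theta'$ differ from $\theta$ in one sign, and put $\Delta=\theta-\theta'$, so that $|\Delta|^2=4\epsilon^2/d$. Revealing $B$ can only increase the Kullback-Leibler divergence. Therefore
$$\mathrm{KL}(P_\theta,P_{\theta'})\le2T\,\mathrm E|B\Delta|^2=8T\rho^2\epsilon^2/d.$$

For a second bound, condition on the factors. The $N$ return series are then i.i.d. $N(0,\Omega_\theta)$, where
$$\Omega_\theta=\tfrac14I+\frac{\rho^2}N(F+\mathbf 1\theta^\top)(F+\mathbf 1\theta^\top)^\top.$$
Since $|\theta|=|\theta'|$, the difference $D=\Omega_\theta-\Omega_{\theta'}$ equals $(\rho^2/N)(F\Delta\mathbf 1^\top+\mathbf 1\Delta^\top F^\top)$. The divergence for one series is at most the symmetrized divergence, which is $\frac12\mathrm{tr}(\Omega_{\theta'}^{-1}D\Omega_\theta^{-1}D)\le8\|D\|_F^2$. Using $\mathrm E|F\Delta|^2=T|\Delta|^2$, we get
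$$\mathrm{KL}(P_\theta,P_{\theta'})\le128\,T^2\rho^4\epsilon^2/(Nd).$$
By (11), one of the two bounds is at most $1/8$. Pinsker's inequality then bounds the total variation distance by $1/4$. Conditioning $B$ on $\mathcal E$ moves each law by at most $1/8$, so the conditioned laws are within $1/2$ of each other.

**Conclusion.** Draw $\theta$ uniformly, and draw $B$ conditionally on $\mathcal E$. By Assouad's argument, each sign of $\theta$ is misestimated with probability at least $1/4$. The number $H\le d$ of wrong signs thus has mean at least $d/4$, so $\mathrm P(H\ge d/8)\ge1/7$. Since $|\widehat\theta-\theta|^2\ge H\epsilon^2/d$, the claim follows from (12). ∎

**Lemma 5 (Rough Exposures).** *For every $\alpha>0$, $\mathcal R_{\rm in}\gtrsim T^{-2\alpha}$ and $\mathcal R\gtrsim T^{-4\alpha}$.*

*Proof.* Take $d=J^K$ and $\epsilon=c_0d^{-\alpha}$. For independent uniform signs $\sigma_j$, let $a=d^{-1/2}\sum_j\sigma_j\varphi_j$. Put $\rho_1=1/(8\|\varphi\|_\infty)$ and $\mu=\rho_1\epsilon$. For $\rho\in\{\rho_1,2\rho_1\}$, let the first return take the values $\pm1$ with
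$$\mathrm E[r_1\mid f]=\mu+\rho a(f).$$
Let the other returns be independent $N(0,1/4)$ noise. Assumptions 1–4 hold, with SDF $1-(\mu/\rho)a$.

For an estimator $\widehat m$, define $\bar m$ as before and let $b_j=d^{-1/2}\mathrm E[\widehat m(f)\varphi_j(f)]$. The pricing error of the first asset is
$$\bar m\mu+\rho\sum_j\sigma_jb_j. \tag{13}$$
If $\bar m<1/2$, then $\delta^2\ge1/4$. It remains to treat samples with $\bar m\ge1/2$.

**Estimators in $\mathcal M_\beta$.** Take $\rho=\rho_1$. A Taylor expansion on each cell and the vanishing moments of $\varphi$ give $|b_j|\lesssim d^{-\alpha-1}$. At most $T$ cells contain an observation. So if $d\asymp T$ with a large enough constant, those cells contribute at most $\epsilon/4$ in absolute value to $\sum_j\sigma_jb_j$. Given the data, the contribution of the other cells is symmetric about zero. With conditional probability at least $1/2$, (13) is therefore at least $\mu/4\asymp T^{-\alpha}$.

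**Arbitrary estimators.** Take $d\asymp T^2$ with $d\ge100T^2$, and draw $\rho$ uniformly from its two values. With probability at least $0.99$, no cell contains two observations. On this event the law of the data does not depend on $\rho$, so the posterior of $\rho$ is uniform.

Given the data and $\rho$, the signs are independent with means $\rho y_j$. Here $y_j=0$ for an empty cell, and
$$y_j=\frac{r_{1,t}\,\varphi_j(f_t)}{\sqrt d\,(1+\mu r_{1,t})}$$
if cell $j$ contains $f_t$. Hence (13) equals $\bar m\mu+\rho^2Y+\rho Z$, where $Y=\sum_jy_jb_j$ depends only on the data and $Z=\sum_j(\sigma_j-\rho y_j)b_j$. Since
$$4(\bar m\mu+\rho_1^2Y)-(\bar m\mu+4\rho_1^2Y)=3\bar m\mu,$$
at least one value of $\rho$ has $|\bar m\mu+\rho^2Y|\ge0.3\mu$.

Because $|\rho y_j|\le1/3$, each summand of $Z$ has conditional kurtosis at most $3$. So, conditionally, $\mathrm EZ^4\le3(\mathrm EZ^2)^2$. Hölder's inequality gives $\mathrm E|Z|\ge(\mathrm EZ^2/3)^{1/2}$. As $Z$ has mean zero, Cauchy-Schwarz shows that $\{Z\ge0\}$ and $\{Z\le0\}$ each have conditional probability at least $1/12$. It follows that $\delta\ge0.3\mu\asymp T^{-2\alpha}$ with probability at least $0.99/24>0.01$. ∎

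*Proof of Theorem 1.* **Lower bounds.** Apply Lemma 4 with $d=1$, a small constant $\epsilon$, and $\rho^2=\min\{\rho_0^2,\sqrt N/T\}$. This gives
$$\mathcal R\gtrsim\min\{1,\sqrt N/T\}.$$
If $\tau>1$, this is already of order one. If $\tau\le1$, apply Lemma 4 again with
$$\rho=\rho_0,\qquad d=\max\big\{1,\lfloor\min\{N/4,\tau^{-1/(2\alpha+1)}\}\rfloor\big\},\qquad\epsilon^2=c\,d\tau.$$
The conditions hold for small $c$, because $d\tau\le d^{-2\alpha}$ and $\tau\ge1/T$. We obtain
$$\mathcal R\gtrsim d\tau\gtrsim\min\{N/T,\ \tau^{2\alpha/(2\alpha+1)}\}.$$
Together, the two bounds give $\mathcal R_{\rm in}\ge\mathcal R\gtrsim\Phi$. Lemma 5 supplies the remaining terms in (i) and (iii).

**Upper bound in (i).** The constant SDF has $\delta^2\le2$ by (4), so assume $\tau\le1$. The Kolmogorov-Tikhomirov entropy bound (van der Vaart and Wellner, 1996, Theorem 2.7.1) gives nets in $\mathcal M_\beta$ with $\epsilon_l\lesssim2^{-l\alpha}$. Hence $v_k\lesssim1$ and $w_k\lesssim\max\{1,2^{k(1/2-\alpha)}\}$.

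Take $2^k\asymp\tau^{-1/(2\alpha+1)}$ in (5). Then $\epsilon_k^2$ and $2^k\tau$ are $O(\tau^{2\alpha/(2\alpha+1)})$. So is $2^{k(1/2-\alpha)}\sqrt N/T$, because $\sqrt N/T\le\sqrt\tau$. The split estimator therefore attains $\sqrt N/T+\tau^{2\alpha/(2\alpha+1)}$.

For $N\le T$, take $2^k\asymp T$ in (6). The plug-in estimator attains $N/T+T^{-2\alpha}$. Using whichever of the three estimators has the smallest bound, and applying Markov's inequality, we get $\mathcal R_{\rm in}\lesssim\Phi+T^{-2\alpha}$. At $\alpha=1/2$ we have $w_k\lesssim\log T$ instead, which gives the claim in Remark 2.

**Upper bound in (ii).** If $N\ge T^{1-2\alpha}$, then $T^{-2\alpha}\le\Phi$, and (i) applies. Otherwise $1/4<\alpha<1/2$ and $\Phi=N/T$. Use Algorithm 1 with $K/4<\beta_0<\beta$ and $d\asymp T^2$. Lemma 3 gives $\kappa\lesssim1$, $|\psi|\lesssim1$, and a squared approximation error of order $T^{-4\alpha}\le1/T$. Theorem 2(ii), with $\gamma$ a large constant, gives $\mathcal R\lesssim N/T$.

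**Upper bound in (iii).** We may assume $N\le T$. Use Algorithm 1 with $\beta<\beta_0<K/4$. Lemma 3 gives $\kappa\lesssim J^{K/2-2\beta_0}$ and $|\psi|^2\lesssim J^{2(\beta_0-\beta)}$. By Theorem 2(ii),
$$\mathcal R\lesssim d^{-2\alpha}+\frac NT\,d^{1/2-2\alpha}.$$
Choosing $d\asymp(T/N)^2$ completes the proof. ∎
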